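\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}

\title{Exact convergence threshold of the network manipulation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the network manipulation algorithm of M\"uller and Shikhman is guaranteed to converge. Their theorem requires a regular transition matrix $M$ and a condition which forces $\rho\cdot\kappa(M)^{2t}<1$. Here $\rho$ measures the coupling between agents and organizations, $\kappa(M)$ is the condition number, and $t$ is the time horizon. For logit agents, we show that convergence is guaranteed if and only if $\rho\le 3$, or $\rho\le 4$ in the case of two organizations. These thresholds are the same for all networks with $\rank M^t\ge3$. They lie strictly beyond the value $\rho=2$, above which the equilibrium need not be unique. For general discrete choice models we prove convergence for $\rho<4$, with the convexity parameters used by M\"uller and Shikhman, and the constant $4$ is optimal. The subproblems may be solved with any nonincreasing accuracies whose square roots are summable, and this summability cannot be relaxed. Our proofs replace the contraction of distances by the contraction of areas. They need neither smooth payoffs nor a Kurdyka--\L{}ojasiewicz inequality.
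\end{abstract}

\section{Introduction}
Whoever wants to shape the spread of information in a network usually has to act through intermediaries, such as influencers or search engines. M\"uller and Shikhman \cite{ms} model this situation by $N$ agents who choose among $K$ organizations. The organizations, in turn, adapt the starting distributions of a Markov chain to their clients. The resulting dynamics is an alternating minimization scheme of the type introduced by Nesterov \cite{nesterov} for soft clustering. The main theorem of \cite{ms} asserts linear convergence with rate $\lambda$, up to an error caused by inexact subproblems, provided that
\begin{equation}\label{eq:lambda}
\lambda=\frac{N\cdot\kappa(M)^{2t}}{a\cdot\min_i\beta_i}<1 .
\end{equation}
Here, $\kappa(M)$ is the condition number of the transition matrix, $t$ is the number of interaction periods, and $a$ and $\beta_i$ are the convexity parameters of the organizations and of the $i$-th agent. Condition \eqref{eq:lambda} excludes singular networks. Unless $\kappa(M)=1$, it also fails for all large $t$.

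We ask how far \eqref{eq:lambda} can be relaxed for the same model and the same algorithm. The answer is given in terms of the coupling index
\begin{equation}\label{eq:rho}
\rho=\frac1a\sum_{i=1}^N\frac1{\beta_i},
\end{equation}
which does not involve the network. For regular $M$ we have $\rho\le\lambda/\kappa(M)^{2t}$. Put $\rho_2=4$ and $\rho_K=3$ for $K\ge3$. There are three regimes:
\begin{itemize}
\item[] {\bf Contraction.} For $\rho<2$ the network states converge linearly with rate $\rho/2$. For every $\rho>2$ there may be a whole curve of equilibria.
\item[] {\bf Convergence without contraction.} For logit agents and $\rho\le\rho_K$, every run converges to a single equilibrium, provided that the accuracies are nonincreasing and have summable square roots. The same is true for arbitrary discrete choice models and $\rho<4$, if $\beta_i$ is given by the general formula used in \cite{ms}. Strictly below these thresholds, the fluctuations of a run obey bounds whose constants depend on $\rho$ only.
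\item[] {\bf Divergence.} For every $\rho>\rho_K$, all $N,K\ge2$, and every network with $\rank M^t\ge3$, there is a logit instance with smooth payoffs on which even the exact algorithm diverges.
\end{itemize}
The last two items are our main contribution, see Theorems \ref{thm:main} and \ref{thm:sharp}. The first one only needs the argument of \cite{nesterov,ms} in better coordinates. For logit agents, its factor $2$ is B\"ohning's bound \cite{bohning}, which Wang \cite{wang} has recently used to obtain sharp contraction thresholds for logit fixed point iterations.

Let us relate our approach to earlier work. Without contraction, convergence of alternating minimization is usually derived from the Kurdyka--\L{}ojasiewicz inequality, see \cite{abrs,xuyin}, the inexact schemes in \cite{gur}, and the recent rates in \cite{bento}. This needs no bound on the coupling. However, the inequality is an additional assumption which is not made in \cite{ms}, and its constants depend on the instance. We use instead that the iteration may shrink areas even if it stretches distances. For differential equations this idea is due to Smith \cite{smith} and to Li and Muldowney \cite{limul}. Closely related are the convergence theorems for systems with a one-dimensional center manifold by Hale and Raugel \cite{hale} and by Brunovsk\'y and Pol\'a\v{c}ik \cite{brun}. These results concern exact orbits of continuously differentiable systems. Our iteration is inexact and merely Lipschitz-continuous, so we develop a direct argument which is also quantitative. It tests closed curves by means of Lipschitz maps into the plane, a device from metric geometry, see e.\,g.\ \cite{wenger}. Our divergent example adapts the classical spiral for gradient systems, see e.\,g.\ \cite{absil}. The difficulty there is to realize it within the model arbitrarily close to the threshold.

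{\bf Notation.} We write $\Delta_n$ for the standard simplex in $\R^n$, $e_k$ for the coordinate vectors, and $x^{(k)}$ for the components of a vector $x$. The symbol $\|\cdot\|$ stands for the Euclidean norm of vectors and the Frobenius norm of matrices. For a matrix $P$ with columns $p_i$ we put $\|P\|_{\mathbb H}=(\sum_i\|p_i\|_1^2)^{1/2}$. The sum of the $j$ largest singular values of $A$ is denoted by $\|A\|_{(j)}$. This is a norm, and $\|LAR\|_{(j)}\le\|L\|_{(1)}\|A\|_{(j)}\|R\|_{(1)}$. The Jacobian of a map $T$ is $DT$, and $A\prec B$ means that $B-A$ is positive definite. Strong convexity is normalized so that $\frac\sigma2\|\cdot\|^2$ has convexity parameter $\sigma$. Recall that a closed convex function is $\sigma$-strongly convex w.r.t.\ $\|\cdot\|$ if and only if its conjugate has a $\frac1\sigma$-Lipschitz gradient.

\section{Manipulation Model}\label{sec:model}
We recall the model from \cite{ms}, but express it in terms of network states.

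\subsection{Interaction network}
The network is given by a column stochastic matrix $M\in\R^{n\times n}$, which may be singular. There are $K\ge2$ organizations. The $k$-th of them selects a starting distribution $x_k\in\Delta_n$ and produces the state $y_k=M^tx_k$ after $t$ periods. We collect these vectors in the matrices
\[
X=(x_1,\dots,x_K)\in\Delta_n^K,\qquad Y=M^tX\in Q:=(M^t\Delta_n)^K .
\]

\subsection{Agents}
Agent $i=1,\dots,N$ has an aspired state $v_i\in\Delta_n$ and observes the distances
\[
g_i(Y)=\left(\|v_i-y_1\|,\dots,\|v_i-y_K\|\right)^T .
\]
The agent picks an organization $k$ which maximizes $-g_i^{(k)}(Y)+\epsilon_i^{(k)}$, where $\epsilon_i$ is a random vector.

\begin{ass}\label{ass:agents}
Each $\epsilon_i$ has zero mean, a density, and full support. For $k\ne m$ the density of $\epsilon_i^{(k)}-\epsilon_i^{(m)}$ has a finite maximum $\bar g_i^{k,m}$.
\end{ass}

Let $E_i(u)=\mathbb E\max_k(u^{(k)}+\epsilon_i^{(k)})$ be the surplus function. Its conjugate $E_i^*$ has domain $\Delta_K$ and is continuous there. The choice probabilities are
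\[
p_i(Y)=\nabla E_i(-g_i(Y))=\arg\min_{p\in\Delta_K}\ \la g_i(Y),p\ra+E_i^*(p),
\]
see \cite{prox}. They form the columns of the choice matrix $P(Y)$. By $\beta_i>0$ we denote a convexity parameter of $E_i^*$ w.r.t.\ $\|\cdot\|_1$. According to \cite[Theorem 2]{prox}, we may always take
\begin{equation}\label{eq:beta}
\beta_i=\Big(2\sum_{k=1}^K\sum_{m\ne k}\bar g_i^{k,m}\Big)^{-1}.
\end{equation}
We speak of a \emph{logit instance} if $E_i(u)=\mu_i\ln\sum_k\exp(u^{(k)}/\mu_i)$ with $\mu_i>0$ for all $i$. In this case we always take $\beta_i=\mu_i$, as permitted by Pinsker's inequality. For $K=2$ this value agrees with \eqref{eq:beta}.

\subsection{Organizations}
The $k$-th organization has a payoff function $\pi_k$ and a credibility parameter $\eta_k>0$.

\begin{ass}\label{ass:payoff}
Each $\pi_k$ is continuous and $\tau_k$-strongly concave on $\Delta_n$ w.r.t.\ $\|\cdot\|$, where $\tau_k>0$.
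\end{ass}

Given $P=(p_1,\dots,p_N)\in\Delta_K^N$, the organization minimizes
\[
\sum_{i=1}^Np_i^{(k)}\|v_i-y_k\|-\frac1{\eta_k}\pi_k(y_k)\quad\text{over } y_k\in M^t\Delta_n .
\]
The optimal states are unique, and they form the matrix $\Y(P)\in Q$. The constant $a$ in \eqref{eq:lambda} and \eqref{eq:rho} is
\[
a=\min_{1\le k\le K}\frac{\tau_k}{\eta_k}.
\]
Assumptions \ref{ass:agents} and \ref{ass:payoff} are in force whenever we refer to the model.

\subsection{Network manipulation algorithm}
Both groups minimize the potential function
\[
\Phi(Y,P)=-\sum_{k=1}^K\frac1{\eta_k}\pi_k(y_k)+\sum_{i=1}^N\big(\la g_i(Y),p_i\ra+E_i^*(p_i)\big)
\]
in their own variables, possibly with errors. We measure the errors as in \cite{ms}.

\begin{dfn}\label{dfn:inexact}
A feasible point $\tilde z$ is a $\delta$-inexact minimizer of a convex function $\Psi$ on a convex set if $\la g,z^*-\tilde z\ra\ge-\delta$ for some minimizer $z^*$ and some $g\in\partial\Psi(\tilde z)$.
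\end{dfn}

Let $\Psi$ be $\sigma$-strongly convex w.r.t.\ a seminorm $|\cdot|$. Then $\Psi(\tilde z)-\Psi(z^*)$ is at least $\frac\sigma2|\tilde z-z^*|^2$ and at most $\delta-\frac\sigma2|\tilde z-z^*|^2$. Hence,
\begin{equation}\label{eq:inexact}
\sigma|\tilde z-z^*|^2\le\delta .
\end{equation}
The algorithm reads as follows, where we let the accuracies vary with the iteration.

\begin{tcolorbox}
Choose $\tilde X_0\in\Delta_n^K$ and write $\tilde Y_\ell=M^t\tilde X_\ell$. For $\ell=0,1,2,\dots$ compute:
\begin{itemize}
\item[] a $\delta_{1,\ell}$-inexact minimizer $\tilde P_{\ell+1}$ of $P\mapsto\Phi(\tilde Y_\ell,P)$ on $\Delta_K^N$,
\item[] a $\delta_{2,\ell}$-inexact minimizer $\tilde X_{\ell+1}$ of $X\mapsto\Phi(M^tX,\tilde P_{\ell+1})$ on $\Delta_n^K$.
\end{itemize}
\end{tcolorbox}

One exact iteration maps $Y$ to $T(Y)=\Y(P(Y))$. A pair $(Y^*,P^*)$ is an \emph{equilibrium} if $Y^*=T(Y^*)$ and $P^*=P(Y^*)$. The potential function has a minimizer, and each minimizer is an equilibrium.

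\section{Inexact alternating minimization}\label{sec:general}
In this section, $Q$ is any compact convex subset of a Euclidean space $\V$, and $T:Q\to Q$ stands for one exact round of an alternating minimization scheme. We only use the following property, in which $F$ plays the role of the partially minimized objective function.

\begin{ass}\label{ass:descent}
There are $L\ge0$ and $F:Q\to\R$ such that $T$ is $L$-Lipschitz and
\begin{equation}\label{eq:descent}
F(T(y))+\|z-T(y)\|^2\le F(z)+L\|z-y\|^2\quad\text{for all } y,z\in Q .
\end{equation}
\end{ass}

Note that $L>1$ is allowed. We study sequences in $Q$ which satisfy
\begin{equation}\label{eq:scheme}
\|y_{\ell+1}-T(y_\ell)\|\le\alpha_\ell,\qquad\alpha_0\ge\alpha_1\ge\dots\ge0 .
\end{equation}
The contraction property is replaced by the following notion.

\begin{dfn}\label{dfn:area}
Let $B\subset Q$ be compact and convex, and let $0\le\theta<1$. The operator $T$ contracts areas on $B$ with parameter $\theta$ if it is the uniform limit on $B$ of smooth maps $\hat T:\V\to\V$ which satisfy $\|D\hat T\|_{(2)}\le2\theta$ everywhere.
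\end{dfn}

Throughout this section, $C$ denotes constants which depend only on $L$ and $\theta$, and which may change from line to line. We first bound the steps and residuals along a piece of the sequence by the distance between its end points. No area contraction is needed for that.

\begin{lem}\label{lem:energy}
For $i<j$ it holds:
\[
\sum_{\ell=i}^{j-1}\|y_{\ell+1}-y_\ell\|^2+\sum_{\ell=i}^{j}\|T(y_\ell)-y_\ell\|^2\le C\Big(\|y_j-y_i\|^2+\sum_{\ell=i}^{j-1}\alpha_\ell^2\Big).
\]
In particular, if $\sum_\ell\alpha_\ell^2<\infty$, then the steps tend to zero and all cluster points are fixed points of $T$.
\end{lem}

\begin{proof}
Put $z_\ell=T(y_\ell)$. We add up \eqref{eq:descent} for $(y,z)=(y_\ell,z_{\ell-1})$, $i<\ell<j$, and for $(y,z)=(y_i,z_{j-1})$. The values of $F$ cancel. Since $\|z_{j-1}-y_i\|\le\|y_j-y_i\|+\alpha_{j-1}$, we get
\[
\|z_{j-1}-z_i\|^2+\sum_{i<\ell<j}\|z_\ell-z_{\ell-1}\|^2\le2L\Big(\|y_j-y_i\|^2+\sum_{\ell=i}^{j-1}\alpha_\ell^2\Big).
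\]
The estimate now follows from $\|y_{\ell+1}-y_\ell\|\le\|z_\ell-y_\ell\|+\alpha_\ell$ and
\begin{align*}
\|z_\ell-y_\ell\|&\le\|z_\ell-z_{\ell-1}\|+\alpha_{\ell-1}\qquad(i<\ell<j),\\
\|z_i-y_i\|&\le\|z_i-z_{j-1}\|+\alpha_{j-1}+\|y_j-y_i\|,\\
\|z_j-y_j\|&\le\|z_i-y_i\|+(1+L)\|y_j-y_i\| .
\end{align*}
The last assertion holds because $Q$ is bounded and $T$ is continuous.
\end{proof}

Next, we show that a closed polygon which is hardly moved by $T$ encloses little area.

\begin{lem}\label{lem:loop}
Let $T$ contract areas on $B$. For all points $z_0,\dots,z_m\in B$ with $z_m=z_0$ and all $1$-Lipschitz functions $\chi,\psi:\V\to\R$ it holds:
\[
\Big|\sum_{j=0}^{m-1}\chi(z_j)\big(\psi(z_{j+1})-\psi(z_j)\big)\Big|\le C\sum_{j=0}^{m-1}\big(\|z_{j+1}-z_j\|^2+\|T(z_j)-z_j\|^2\big).
\]
\end{lem}

\begin{proof}
The inequality is preserved under pointwise limits. Hence, we may assume that $T,\chi,\psi$ are smooth on $\V$ and $\|DT\|_{(2)}\le2\theta$. Then $T$ is $2$-Lipschitz, and the product of the two largest singular values of $DT$ is at most $\theta^2$. Thus, $T$ multiplies the area of any parametrized surface by at most $\theta^2$.

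Let $\omega=\chi\,d\psi$. On every orthonormal pair of vectors, the form $d\omega=d\chi\wedge d\psi$ has absolute value at most $1$. By Stokes' theorem, the integral of $\omega$ over the boundary of a piecewise smooth parametrized surface is bounded by its area.

Let $\gamma$ be the closed polygon through $z_0,\dots,z_m$. The cylinder
\[
H(r,s)=(1-r)\gamma(s)+rT(\gamma(s)),\quad r\in[0,1],
\]
satisfies $\|\partial_sH\|\le2\|\gamma'\|$ and $\partial_rH=T(\gamma)-\gamma$. Since $T-\mathrm{id}$ is $3$-Lipschitz, its area is at most
\[
\mathcal A=2\sum_{j}\|z_{j+1}-z_j\|\big(\|T(z_j)-z_j\|+3\|z_{j+1}-z_j\|\big).
\]
The surface $T^\nu\circ H$ is bounded by the curves $T^\nu\circ\gamma$ and $T^{\nu+1}\circ\gamma$. So the integrals of $\omega$ over these curves differ by at most $\theta^{2\nu}\mathcal A$. Moreover, $T^\nu\circ\gamma$ bounds the image under $T^\nu$ of a fixed cone over $\gamma$, and the area of this image tends to zero. Altogether,
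\[
\Big|\int_\gamma\omega\Big|\le\frac{\mathcal A}{1-\theta^2}.
\]
It remains to note that the integral of $\omega$ over the $j$-th edge differs from $\chi(z_j)(\psi(z_{j+1})-\psi(z_j))$ by at most $\|z_{j+1}-z_j\|^2$.
\end{proof}

The following result is the key step. It says that the sequence cannot make the same long journey twice.

\begin{prop}\label{prop:twice}
Let $T$ contract areas on $B$. Let $s\le m\le m'\le s'$ be such that $y_\ell\in B$ for all $\ell\in[s,m]\cup[m',s']$. With $\Gamma=\{y_{m'},\dots,y_{s'}\}$ it holds:
\[
\|y_m-y_s\|\le C\Big(\dist(y_s,\Gamma)+\dist(y_m,\Gamma)+\sum_{\ell=s}^{s'}\alpha_\ell\Big).
\]
\end{prop}

\begin{proof}
We may assume that all $\alpha_\ell$ are positive, since we can add a constant to them and let it tend to zero. Put $R_\ell=\dist(y_\ell,\Gamma)+\alpha_\ell>0$.

\emph{Step 1.} Let $s\le i<j\le m$ and $h>0$ satisfy
\begin{equation}\label{eq:scale}
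R_i\le2h,\qquad R_j\le2h,\qquad R_\ell>h\quad\text{for } i<\ell<j .
\end{equation}
We claim that
\begin{equation}\label{eq:onescale}
h\|y_j-y_i\|\le CS,\qquad\text{where } S=h^2+\sum_{\ell=i}^{s'}\alpha_\ell^2 .
\end{equation}
Choose $i',j'\in[m',s']$ with $\|y_i-y_{i'}\|\le2h$ and $\|y_j-y_{j'}\|\le2h$. We apply Lemma \ref{lem:energy} to $[i,i']$ and, if $j'>i'$, also to $[j,j']$. Since $j\le i'$, the squared steps and residuals on the whole interval $[i,\max\{i',j'\}]$ sum up to at most $CS$.

Consider the closed polygon which runs through $y_i,y_{i+1},\dots,y_j$, jumps to $y_{j'}$, follows the sequence forwards or backwards to $y_{i'}$, and jumps back to $y_i$. Its vertices lie in $B$, each index is used at most twice, and both jumps have length at most $2h$. We apply Lemma \ref{lem:loop} with $\chi=\min\{h,\dist(\cdot,\Gamma)\}$ and an arbitrary linear function $\psi$ of norm one. The edges starting in $\Gamma$ contribute nothing, and the jump from $y_j$ contributes at most $2h^2$. Therefore,
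\[
\Big\|\sum_{\ell=i}^{j-1}\chi(y_\ell)(y_{\ell+1}-y_\ell)\Big\|\le CS .
\]
We have $0\le h-\chi(y_i)\le h$, and \eqref{eq:scale} gives $0\le h-\chi(y_\ell)\le\alpha_\ell$ for $i<\ell<j$. By the Cauchy--Schwarz inequality,
\[
\sum_{\ell=i}^{j-1}\big(h-\chi(y_\ell)\big)\|y_{\ell+1}-y_\ell\|\le CS .
\]
The last two estimates yield \eqref{eq:onescale}.

\emph{Step 2.} Put $h_\nu=2^{-\nu-1}\max\{R_s,R_m\}$. Let $i_\nu$ and $j_\nu$ be the first and the last index $\ell\in[s,m]$ with $R_\ell\le2h_\nu$. They exist for $\nu=0,\dots,\bar\nu$, where $\bar\nu$ is chosen maximal, and
\[
s=i_0\le\dots\le i_{\bar\nu}\le j_{\bar\nu}\le\dots\le j_0=m .
\]
The pairs $(i_\nu,i_{\nu+1})$ and $(j_{\nu+1},j_\nu)$ satisfy \eqref{eq:scale} with $h=h_\nu$, and so does $(i_{\bar\nu},j_{\bar\nu})$ with $h=h_{\bar\nu}$. Pairs of equal indices can be ignored. By monotonicity, all errors which occur in \eqref{eq:onescale} satisfy $\alpha_\ell\le\alpha_i\le2h$. Hence,
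\[
\|y_m-y_s\|\le C\Big(\sum_{\nu}h_\nu+\sum_{\ell=s}^{s'}\alpha_\ell^2\sum_{\nu:\,2h_\nu\ge\alpha_\ell}\frac1{h_\nu}\Big)\le C\Big(\max\{R_s,R_m\}+4\sum_{\ell=s}^{s'}\alpha_\ell\Big).\qedhere
\]
\end{proof}

We arrive at the convergence theorem for the general scheme.

\begin{thm}\label{thm:general}
Under Assumption \ref{ass:descent}, every sequence \eqref{eq:scheme} has the following properties.
\begin{itemize}
\item[(a)] Let $\sum_\ell\alpha_\ell<\infty$, and let $\bar y$ be a cluster point. If $T$ contracts areas on the intersection of $Q$ with some closed ball around $\bar y$, then $y_\ell\to\bar y=T(\bar y)$.
\item[(b)] If $T$ contracts areas on $Q$, then for all $s\le m\le s'$ it holds:
\[
\|y_m-y_s\|\le C\Big(\|y_{s'}-y_s\|+\sum_{\ell=s}^{s'}\alpha_\ell\Big).
\]
\item[(c)] If $T$ contracts areas on $Q$ and all $\alpha_\ell$ vanish, then for all $\ell_0<\dots<\ell_J$ it holds:
\[
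\sum_{j=0}^{J-1}\|y_{\ell_{j+1}}-y_{\ell_j}\|^2\le C\|y_{\ell_J}-y_{\ell_0}\|^2 .
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:energy}, the steps tend to zero and $T(\bar y)=\bar y$. Suppose that the sequence does not converge. Choose $r>0$ so small that $\|y_\ell-\bar y\|>r$ infinitely often and that $T$ contracts areas on $B=\{y\in Q:\|y-\bar y\|\le2r\}$. There are indices $s_1<m_1<s_2<m_2<\dots$ such that $y_{s_\nu}\to\bar y$ and $m_\nu$ is the first index $\ell>s_\nu$ with $\|y_\ell-\bar y\|>r$. For large $\nu$ the points $y_{s_\nu},\dots,y_{m_\nu}$ lie in $B$. After passing to a subsequence of these pairs, the points $y_{m_\nu}$ converge as well. Proposition \ref{prop:twice} for $[s_\nu,m_\nu]$ and $[s_{\nu+1},m_{\nu+1}]$ now gives $\|y_{m_\nu}-y_{s_\nu}\|\to0$. This contradicts the choice of $m_\nu$.

(b) This follows from Proposition \ref{prop:twice} with $m'=m$.

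(c) Put $d_j=\|y_{\ell_{j+1}}-y_{\ell_j}\|$. Let $\gamma_j:[0,\infty)\to\R^2$ start at the origin, run counterclockwise at unit speed once around a circle of length $d_j$, and rest at the origin afterwards. For $\ell\in[\ell_j,\ell_{j+1}]$ we define $\Theta_\ell=\gamma_j(\|y_\ell-y_{\ell_j}\|)$. Then
\[
\|\Theta_\ell\|\le\min\big\{\|y_\ell-y_{\ell_j}\|,\|y_\ell-y_{\ell_{j+1}}\|\big\}.
\]
In particular, $\Theta_{\ell_j}=0$ for all $j$. If $\ell<\ell'$ belong to the same interval, then $\|\Theta_\ell-\Theta_{\ell'}\|\le\|y_\ell-y_{\ell'}\|$. Otherwise, the last display and (b) bound both $\|\Theta_\ell\|$ and $\|\Theta_{\ell'}\|$ by $C\|y_\ell-y_{\ell'}\|$. Thus, the map $y_\ell\mapsto\Theta_\ell$ is well defined and $C$-Lipschitz. We extend its two components to $C$-Lipschitz functions $\chi,\psi$ on $\V$.

For $\ell_j\le\ell<\ell_{j+1}$, consider the integral of $\gamma_j^{(1)}d\gamma_j^{(2)}$ from $\|y_\ell-y_{\ell_j}\|$ to $\|y_{\ell+1}-y_{\ell_j}\|$. It differs from $\chi(y_\ell)(\psi(y_{\ell+1})-\psi(y_\ell))$ by at most $\|y_{\ell+1}-y_\ell\|^2$. These integrals add up to the area $d_j^2/(4\pi)$ enclosed by the circle. Hence,
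\[
\sum_{j=0}^{J-1}\frac{d_j^2}{4\pi}\le\sum_{\ell=\ell_0}^{\ell_J-1}\Big(\chi(y_\ell)\big(\psi(y_{\ell+1})-\psi(y_\ell)\big)+\|y_{\ell+1}-y_\ell\|^2\Big).
\]
We close the polygon by the edge from $y_{\ell_J}$ to $y_{\ell_0}$, and note that $\chi(y_{\ell_J})=0$. Lemmata \ref{lem:loop} and \ref{lem:energy} then bound the right-hand side by $C\|y_{\ell_J}-y_{\ell_0}\|^2$.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}
We return to the operator $T(Y)=\Y(P(Y))$ on $Q=(M^t\Delta_n)^K$. The gradients $\nabla E_i$ are Lipschitz-continuous, so the Hessians $\nabla^2E_i$ exist almost everywhere. The effect of $T$ on distances and on areas is governed by the constants
\[
\theta_j=\frac1{j\cdot a}\sum_{i=1}^N\esssup_{u\in\R^K}\big\|\nabla^2E_i(u)\big\|_{(j)},\qquad j=1,2 .
\]
Clearly, $\theta_2\le\theta_1\le2\theta_2$. First, we compare them with the coupling index.

\begin{lem}\label{lem:theta}
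\begin{itemize}
\item[(a)] It always holds that $\theta_1\le\rho/2$.
\item[(b)] If the $\beta_i$ are given by \eqref{eq:beta}, then $\theta_2\le\rho/4$.
\item[(c)] In a logit instance we have $\|\nabla^2E_i(u)\|_{(2)}\le2/(\rho_K\mu_i)$, with equality for at most finitely many values of $\nabla E_i(u)$. In particular, $\theta_2\le\rho/\rho_K$.
\end{itemize}
\end{lem}

\begin{proof}
(a) If the components of $d$ sum up to zero, then its positive and negative parts both have mass $\|d\|_1/2$. Therefore,
\begin{equation}\label{eq:zerosum}
2\|d\|^2\le\|d\|_1^2 .
\end{equation}
So $E_i^*$ is $2\beta_i$-strongly convex w.r.t.\ $\|\cdot\|$, and $\nabla E_i$ is $\frac1{2\beta_i}$-Lipschitz.

(b) We use the trace bound from \cite{prox}. Raising $u^{(k)}$ by $s$ changes the choice only if one of the differences $\epsilon_i^{(k)}-\epsilon_i^{(m)}$ lies in a prescribed interval of length $s$. Hence, the $k$-th diagonal entry of $\nabla^2E_i$ is at most $\sum_{m\ne k}\bar g_i^{k,m}$. As the Hessian is positive semidefinite, $\|\nabla^2E_i\|_{(2)}\le\Tr\nabla^2E_i\le\frac1{2\beta_i}$.

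(c) With $p=\nabla E_i(u)$ we have $\mu_i\nabla^2E_i(u)=\Sigma(p):=\diag(p)-pp^T$. For $K=2$ the trace $1-\|p\|^2$ is at most $1/2$, with equality only for uniform $p$. Let $K\ge3$, and let $\Pi$ be the orthogonal projector onto the span of two leading eigenvectors of $\Sigma(p)$. The function
\[
q\mapsto\Tr\big(\Pi\,\Sigma(q)\big)=\sum_{k=1}^Kq^{(k)}\|\Pi e_k\|^2-\|\Pi q\|^2
\]
is affine on the polytope $\{q\in\Delta_K:\Pi q=\Pi p\}$, and its value at $p$ is $\|\Sigma(p)\|_{(2)}$. This polytope is cut out of $\R^K_+$ by three equations. Thus, each vertex $q$ has at most three nonzero components, and
\[
\Tr\big(\Pi\,\Sigma(q)\big)\le\Tr\Sigma(q)=1-\|q\|^2\le\frac23 .
\]
This proves the bound. Equality at a vertex forces $q$ to be uniform on three alternatives and $\Pi=3\Sigma(q)$. For given $\Pi$ there is at most one such $q$. Hence, equality at $p$ implies that $p$ is this vertex.
\end{proof}

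Secondly, we check that the algorithm fits into the framework of Section \ref{sec:general}. Put
\begin{equation}\label{eq:alpha}
\alpha_\ell=\sqrt{\frac{\delta_{2,\ell}}a}+\sqrt{\frac{\theta_1\delta_{1,\ell}}a},\qquad\beta=\min_{1\le i\le N}\beta_i .
\end{equation}

\begin{lem}\label{lem:fit}
Assumption \ref{ass:descent} holds with $L=\theta_1$ and $F(Y)=\frac2a\Phi(Y,P(Y))$. The iterates satisfy $\|\tilde Y_{\ell+1}-T(\tilde Y_\ell)\|\le\alpha_\ell$ and, for all $Y\in Q$,
\begin{equation}\label{eq:P}
\|\tilde P_{\ell+1}-P(Y)\|_{\mathbb H}\le\frac{\sqrt{N/2}}{\beta}\,\|\tilde Y_\ell-Y\|+\sqrt{\frac{\delta_{1,\ell}}\beta}.
\end{equation}
\end{lem}

\begin{proof}
Let $c_i$ be the Lipschitz constant of $\nabla E_i$, so that $\sum_ic_i=a\theta_1$. Each $g_i$ is $1$-Lipschitz, and $\Phi(\cdot,P)$ is $a$-strongly convex. For $Y=\Y(P)$ and $Y'=\Y(P')$ we add the quadratic growth inequalities at these two minimizers, and obtain
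\[
a\|Y-Y'\|^2\le\sum_{i=1}^N\la p_i-p_i',g_i(Y')-g_i(Y)\ra .
\]
Consequently,
\begin{equation}\label{eq:response}
\|\Y(P)-\Y(P')\|\le\frac1a\sum_{i=1}^N\|p_i-p_i'\| ,
\end{equation}
and $T$ is $\theta_1$-Lipschitz. Now let $Y,Z\in Q$, and write $u_i=-g_i(Y)$ and $u_i'=-g_i(Z)$. By conjugate duality,
\begin{align*}
\Phi(Z,P(Y))-\frac a2F(Z)&=\sum_{i=1}^N\big(E_i(u_i')-E_i(u_i)-\la\nabla E_i(u_i),u_i'-u_i\ra\big)\\
&\le\frac{a\theta_1}2\|Z-Y\|^2 .
\end{align*}
On the other hand, $\Phi(Z,P(Y))\ge\Phi(T(Y),P(Y))+\frac a2\|Z-T(Y)\|^2$ and $\Phi(T(Y),P(Y))\ge\frac a2F(T(Y))$. This gives \eqref{eq:descent}.

The function $\Phi(\tilde Y_\ell,\cdot)$ is $1$-strongly convex w.r.t.\ the norm $(\sum_i\|p_i\|^2/c_i)^{1/2}$. By \eqref{eq:inexact}, \eqref{eq:response}, and the Cauchy--Schwarz inequality,
\[
\|\Y(\tilde P_{\ell+1})-T(\tilde Y_\ell)\|\le\frac1a\sqrt{a\theta_1\delta_{1,\ell}} .
\]
Further, \eqref{eq:inexact} for the seminorm $\|M^tX\|$ yields $a\|\tilde Y_{\ell+1}-\Y(\tilde P_{\ell+1})\|^2\le\delta_{2,\ell}$. The two errors add up to $\alpha_\ell$.

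Finally, for $d=p_i(\tilde Y_\ell)-p_i(Y)$ the strong convexity of $E_i^*$ gives $\beta\|d\|_1^2\le\|d\|\cdot\|\tilde Y_\ell-Y\|$. Together with \eqref{eq:zerosum}, this provides the first term in \eqref{eq:P}. The second one comes from \eqref{eq:inexact} for the norm $\|\cdot\|_{\mathbb H}$.
\end{proof}

It remains to verify the contraction of areas.

\begin{lem}\label{lem:area}
Let $B\subset Q$ be compact and convex. For each $i$, let $\|\nabla^2E_i\|_{(2)}\le b_i$ hold almost everywhere in a neighborhood of $-g_i(B)$. If $\theta=\frac1{2a}\sum_ib_i<1$, then $T$ contracts areas on $B$ with parameter $\theta$.
\end{lem}

\begin{proof}
We extend $-g_i$ from $B$ to $\R^{n\times K}$ by composing it with the projection onto $B$. We extend $\Y$ to $\R^{K\times N}$ by projecting each column onto $\Delta_K$. The extension of $-g_i$ is $1$-Lipschitz, and \eqref{eq:response} remains valid. Now we convolve the maps $-g_i$, $\nabla E_i$, and $\Y$ with smooth probability densities of small support, and compose the results to a smooth map $\hat T$. Since all maps are Lipschitz-continuous, $\hat T$ tends to $T$ uniformly on $B$ as the supports shrink.

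Convolution preserves norm bounds on derivatives, and the smoothed $-g_i$ takes its values close to $-g_i(B)$. Hence, the chain rule gives $D\hat T=\sum_iL_iA_iR_i$ with $\|L_i\|_{(1)}\le1/a$, $\|A_i\|_{(2)}\le b_i$, and $\|R_i\|_{(1)}\le1$. It follows that $\|D\hat T\|_{(2)}\le2\theta$.
\end{proof}

We can now state our main result.

\begin{thm}\label{thm:main}
Let $M$ be any column stochastic matrix, let $t$ be arbitrary, and let $\alpha_\ell$ be given by \eqref{eq:alpha}.
\begin{itemize}
\item[(a)] Let $\theta_1<1$, which is the case for $\rho<2$. Then the minimizer $(Y^*,P^*)$ of $\Phi$ is the only equilibrium, and
\[
\|\tilde Y_{\ell+1}-Y^*\|\le\theta_1^{\ell+1}\|\tilde Y_0-Y^*\|+\sum_{j=0}^\ell\theta_1^{\ell-j}\alpha_j .
\]
\end{itemize}
For the remaining assertions, let $\delta_{1,\ell}$ and $\delta_{2,\ell}$ be nonincreasing with
\begin{equation}\label{eq:summable}
\sum_{\ell=0}^\infty\left(\sqrt{\delta_{1,\ell}}+\sqrt{\delta_{2,\ell}}\right)<\infty .
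\end{equation}
\begin{itemize}
\item[(b)] Let $\theta_2<1$, which is the case for $\rho<4$ with the parameters \eqref{eq:beta}, and for logit instances with $\rho<\rho_K$. Then $(\tilde Y_\ell,\tilde P_\ell)$ converges to an equilibrium $(Y^*,P^*)$. With a constant $C$ which depends only on an upper bound $\theta<1$ for $\theta_2$, it holds for all $s\le m$:
\begin{equation}\label{eq:stable}
\|\tilde Y_m-Y^*\|\le C\Big(\|\tilde Y_s-Y^*\|+\sum_{\ell\ge s}\alpha_\ell\Big).
\end{equation}
If the subproblems are solved exactly, then for all $\ell_0<\dots<\ell_J$ it also holds:
\begin{equation}\label{eq:variation}
\sum_{j=0}^{J-1}\|\tilde Y_{\ell_{j+1}}-\tilde Y_{\ell_j}\|^2\le C\|\tilde Y_{\ell_J}-\tilde Y_{\ell_0}\|^2 .
\end{equation}
\item[(c)] In every logit instance with $\rho\le\rho_K$, the sequence $(\tilde Y_\ell,\tilde P_\ell)$ converges to an equilibrium.
\end{itemize}
In all cases, $\|\tilde P_{\ell+1}-P^*\|_{\mathbb H}$ is bounded by \eqref{eq:P} with $Y=Y^*$. If $M$ is regular, then $X^*=M^{-t}Y^*$ satisfies $\|\tilde X_\ell-X^*\|\le\sigma_{\min}(M)^{-t}\|\tilde Y_\ell-Y^*\|$, where $\sigma_{\min}$ is the smallest singular value.
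\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:fit}, $T$ is a contraction and $\|\tilde Y_{\ell+1}-Y^*\|\le\theta_1\|\tilde Y_\ell-Y^*\|+\alpha_\ell$.

(b) Since $\theta_1\le2\theta_2<2$, Assumption \ref{ass:descent} holds with $L=2$. By Lemma \ref{lem:area}, $T$ contracts areas on $Q$ with parameter $\theta$. Theorem \ref{thm:general} provides the convergence of $\tilde Y_\ell$, the estimate \eqref{eq:variation}, and, for $s'\to\infty$, the estimate \eqref{eq:stable}. The choice matrices converge due to \eqref{eq:P}.

(c) Suppose that $\tilde Y_\ell$ does not converge. The sequence is bounded, and its steps tend to zero by Lemma \ref{lem:energy}. So its set of cluster points is connected, and therefore infinite. Every cluster point satisfies $Y=\Y(P(Y))$, which means that different cluster points have different choice matrices. By Lemma \ref{lem:theta}(c), some cluster point $\bar Y$ fulfills
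\[
\sum_{i=1}^N\big\|\nabla^2E_i(-g_i(\bar Y))\big\|_{(2)}<\frac{2a\rho}{\rho_K}\le2a .
\]
The Hessians are continuous, so Lemma \ref{lem:area} applies to the intersection of $Q$ with a small ball around $\bar Y$. Theorem \ref{thm:general}(a) yields $\tilde Y_\ell\to\bar Y$, a contradiction. Hence, $\tilde Y_\ell$ converges. Its limit is a fixed point by Lemma \ref{lem:energy}, and $\tilde P_\ell$ converges by \eqref{eq:P}.
\end{proof}

\begin{remark}\label{rem:compare}
For regular $M$, part (a) bounds $\|\tilde X_{\ell+1}-X^*\|$ with the leading term
\[
\kappa(M)^{-t(2\ell+1)}\,(\lambda/2)^{\ell+1}\|\tilde X_0-X^*\|
\]
in place of $\lambda^{\ell+1}\|\tilde X_0-X^*\|$ from \cite{ms}. The rate $\rho/2$ is attained. To see this, take $M=I$, $n=K=2$, $v_i=e_1$, $\mu_i=\mu$, $\eta_k=1$, and $-\pi_k=\frac N2z_k+\frac a2z_k^2$, where $z_k=1/\sqrt2-\|e_1-y_k\|$. For small $z=z_1=-z_2$ the iteration reads $z\mapsto\frac N{2a}\tanh(z/\mu)$, with slope $\rho/2$ at zero.

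The geometric sum in (a) is missing in the arXiv version of \cite{ms}, but it cannot be omitted. In the example, a $\delta_2$-inexact step may add $\sqrt{\delta_2/(2a)}$ to $z$. As $\delta_2\to0$, the limiting error is then asymptotic to $\sqrt{\delta_2/a}/(1-\rho/2)$. For $2-\sqrt2<\rho<1$ this exceeds the bound $\sqrt{2\delta_2/a}$ stated there.
\end{remark}

In order to show that the thresholds are exact, we construct curves and surfaces of equilibria. The construction will be used again in the proof of Theorem \ref{thm:sharp}.

\begin{lem}\label{lem:family}
Let $\rank M^t\ge3$ and $N,K\ge2$. Let either $d=1$ and $\rho>2$, or $d=2$ and $\rho>\rho_K$. Then there is a logit instance with index $\rho$ and $C^\infty$ payoffs in which $T$ has a smoothly embedded family of fixed points $Y_z$, where $z$ ranges over a neighborhood of $0\in\R^d$.
\end{lem}

\begin{proof}
Put $m=2$ for $d=1$, and $m=\min\{K,3\}$ for $d=2$. Only the first $m$ organizations will move.

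\emph{Step 1: Matrices.} We find an invertible matrix $V\in\R^{d\times d}$ whose rows $V_j$ are unit vectors, and symmetric invertible matrices $S_1,\dots,S_m$, such that
\begin{equation}\label{eq:matrices}
\sum_{k=1}^mS_k=0,\qquad 0\prec B_k:=mI-(m-2)S_k^{-1}\prec\frac\rho d\,VV^T .
\end{equation}
For $m=2$ we have $\rho>2d$, and we take $V=S_1=-S_2=I$. For $m=3$ we have $d=2$ and $\rho>3$. Choose $c\in(0,1)$ with $3<\frac\rho2(1+c)$, and then $b\in(0,3)$ with $3-b<\frac\rho2(1-c)$. Let $\la V_1,V_2\ra=c$. In an orthonormal basis in which $VV^T=\diag(1+c,1-c)$, we define
\[
S_k^{-1}=b\begin{pmatrix}\xi^2/3&(k-2)\xi\\(k-2)\xi&1\end{pmatrix},\qquad k=1,2,3,\quad\xi>0 .
\]
Inversion gives $S_1+S_3=-\frac1b\diag(3/\xi^2,1)=-S_2$. Since $B_k\to\diag(3,3-b)$ for $\xi\to0$, condition \eqref{eq:matrices} holds for small $\xi$.

\emph{Step 2: Agents.} The polytope $M^t\Delta_n$ has dimension $\rank M^t-1\ge2$. Fix a vertex $y^\circ$. Inside the polytope, fix a $d$-dimensional ball of some radius $r$ whose center is farther than $2r$ from $y^\circ$. We identify the affine hull of this ball with $\R^d$, its center being the origin. We split the agents into $d$ nonempty groups of sizes $N_j$. The members of group $j$ have the aspired state $rV_j$ and the logit parameter $N_j\mu$, where $\mu>0$ will be small. With $\eta_k=1$ and $\tau_k=a=d/(\rho\mu)$, the coupling index equals $\rho$.

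Put $u^{(j)}(y)=(r-\|rV_j-y\|)/\mu$ for $j=1,\dots,d$. On $\R^d$ we have $u(0)=0$ and $Du(0)=V/\mu$. A member of group $j$ chooses $k$ with probability proportional to $\exp(u^{(j)}(y_k)/N_j)$. Let the weight $w^{(j)}$ be the sum of these probabilities over group $j$. Then the $k$-th organization minimizes
\begin{equation}\label{eq:reduced}
\varphi_k(y)-\mu\la w,u(y)\ra,\qquad\varphi_k=-\pi_k .
\end{equation}
For $k>m$, let $\varphi_k$ be the sum of $\frac a2\|\cdot\|^2$ and a large multiple of a linear function whose only minimizer on the polytope is $y^\circ$. These organizations always respond with $y^\circ$. Put
\[
\omega_j=(K-m)\exp\big(u^{(j)}(y^\circ)/N_j\big),\qquad\bar w^{(j)}=\frac{N_j}{m+\omega_j}.
\]
Since $\|rV_j-y^\circ\|>r$, we have $\omega_j\to0$ for $\mu\to0$. For $k\le m$ and $z$ near $0$ we define
\begin{align*}
w_k^{(j)}(z)&=\bar w^{(j)}+(S_kz)^{(j)}-\frac{\omega_j\bar w^{(j)}}m\Big(\exp\frac{(m-2)z^{(j)}}{N_j}-1\Big),\\
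U_k^{(j)}(z)&=N_j\ln\frac{w_k^{(j)}(z)}{\bar w^{(j)}}-(m-2)z^{(j)},
\end{align*}
and $y_k(z)=u^{-1}(U_k(z))\in\R^d$. Let $Y_z=(y_1(z),\dots,y_m(z),y^\circ,\dots,y^\circ)$. From $\sum_kS_k=0$ we obtain
\[
\omega_j+\sum_{k=1}^m\exp\frac{U_k^{(j)}(z)}{N_j}=\frac{N_j}{\bar w^{(j)}}\exp\Big(-\frac{(m-2)z^{(j)}}{N_j}\Big).
\]
Hence, the agents respond to $Y_z$ by giving organization $k\le m$ the weights $w_k(z)$.

\emph{Step 3: Payoffs.} The Jacobian of $w_k$ is symmetric, and $Dw_k(0)\to S_k$ for $\mu\to0$. So, for small $\mu$, the map $U_k\circ w_k^{-1}$ is defined near $\bar w$. Its Jacobian
\[
\diag\big(N_j/w^{(j)}\big)-(m-2)(Dw_k)^{-1}
\]
is symmetric, and its value at $\bar w$ tends to $B_k$. Therefore, $U_k$ and $y_k$ are local diffeomorphisms. Moreover, $w_k\circ U_k^{-1}$ has a symmetric Jacobian, so near $0$ it is the gradient of a smooth function $W_k$.

We put $\varphi_k=\mu W_k\circ u$ near $0\in\R^d$. Then $y_k(z)$ is a stationary point of \eqref{eq:reduced} for $w=w_k(z)$. As $\mu\to0$, we get from \eqref{eq:matrices}:
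\[
\mu\nabla^2\varphi_k(0)=V^T\nabla^2W_k(0)V+O(\mu)\ \longrightarrow\ V^TB_k^{-1}V\succ\frac d\rho I=\mu aI .
\]
Fix $\mu$ so small that $\nabla^2\varphi_k(0)\succ aI$ for all $k\le m$. We multiply the remainder of the second order Taylor expansion of $\varphi_k$ at $0$ by a cutoff function of small radius. This keeps $\varphi_k$ unchanged near $0$, and the new Hessian is uniformly close to $\nabla^2\varphi_k(0)$. Thus, $\varphi_k$ becomes smooth and $a'$-strongly convex on $\R^d$ for some $a'>a$.

Finally, we extend $\varphi_k$ to $\R^n$ by composing it with the orthogonal projection onto $\R^d$ and adding $a\cdot\dist(\cdot,\R^d)^2$. All aspired states lie in $\R^d$, so $y_k(z)$ remains stationary. By convexity it is optimal, and $T(Y_z)=Y_z$ for small $z$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $\rank M^t\ge3$ and $N,K\ge2$.
\begin{itemize}
\item[(a)] For every $\rho>2$ there is a logit instance with index $\rho$ and $C^\infty$ payoffs which has a curve of equilibria. For any accuracies violating \eqref{eq:summable}, it admits a run for which $\tilde Y_\ell$ diverges.
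\item[(b)] For every $\rho>\rho_K$ there is a logit instance with index $\rho$ and $C^\infty$ payoffs which admits an exact run for which $\tilde Y_\ell$ diverges.
\end{itemize}
\end{thm}

\begin{proof}
(a) Take the instance from Lemma \ref{lem:family} with $d=1$, and let $z,z'$ lie in a small compact interval around $0$. The gradient of $\Phi(\cdot,P(Y_z))$ w.r.t.\ the first $m$ columns vanishes at $Y_z$ and is Lipschitz-continuous nearby. So $Y_{z'}$ is an $O(|z-z'|^2)$-inexact response to $P(Y_z)$. Likewise, the matrix with columns $g_i(Y_z)-g_i(Y_{z'})$ is a subgradient of $\Phi(Y_z,\cdot)$ at $P(Y_{z'})$. So $P(Y_{z'})$ is an $O(|z-z'|^2)$-inexact response to $Y_z$, and the exact response to it is $Y_{z'}$.

Thus, there is $c>0$ such that iteration $\ell$ may lead from $Y_z$ to $Y_{z'}$ whenever $|z-z'|\le c\max\{\sqrt{\delta_{1,\ell}},\sqrt{\delta_{2,\ell}}\}$. If \eqref{eq:summable} fails, a run can cross the interval infinitely often.

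(b) Take the instance from Lemma \ref{lem:family} with $d=2$, and let $Y_z$ be defined for $\|z\|<3r_0$. Consider the spiral
\[
z(s)=r_0\left(1+\frac1s\right)(\cos s,\sin s)^T,\qquad s\ge1 .
\]
For $s\ge2$ put $s^-=\ln(\exp(s)-1)$. We perturb the payoffs so that $T$ maps $Y_{z(s^-)}$ to $Y_{z(s)}$ for all large $s$. For $k\le m$ we replace $\varphi_k$ on $\R^2$ by $\varphi_k+\zeta_k\circ y_k^{-1}$, where $\zeta_k$ is supported in $\|z\|\le2r_0$, and extend it to $\R^n$ as before. In the coordinate $z$, the gradient of the perturbed objective \eqref{eq:reduced} is
\[
\mu DU_k(z)^T\big(w_k(z)-w\big)+\nabla\zeta_k(z).
\]
Since $a'>a$, it suffices to find a smooth $\zeta_k$ of arbitrarily small $C^2$-norm with
\begin{equation}\label{eq:interpolate}
\nabla\zeta_k(z(s))=\xi_k(s):=\mu DU_k(z(s))^T\big(w_k(z(s^-))-w_k(z(s))\big)
\end{equation}
for all large $s$. Note that $\xi_k$ and all its derivatives are $O(\exp(-s))$, because this is true for $s-s^-$ and all derivatives of $z(\cdot)$ are bounded.

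Let $\nu(s)=r_0s^{-2}(\cos s,\sin s)^T$. Successive turns of the spiral have the radial distance $2\pi r_0/(s(s+2\pi))$. Hence, for large $s_0$ the map
\[
(s,b)\mapsto z(s)+b\,\nu(s),\qquad s>s_0,\quad|b|<1,
\]
is a diffeomorphism onto a strip around the spiral. Its derivatives are bounded, and its Jacobian determinant is at least $r_0^2s^{-2}$ in absolute value. So each derivative of its inverse grows at most polynomially in $s$.

Let $\vartheta_1$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\vartheta_2$ be smooth, compactly supported in $(-1,1)$, and equal to $1$ near $0$. We put
\[
\zeta_k=\vartheta_1(s-s_0)\,\vartheta_2(b)\Big(b\,\la\xi_k(s),\nu(s)\ra-\int_s^\infty\la\xi_k(\sigma),z'(\sigma)\ra\,d\sigma\Big)
\]
on the strip, and $\zeta_k=0$ elsewhere. Differentiation in $s$ and $b$ at $b=0$ gives \eqref{eq:interpolate} for $s\ge s_0+2$. On the strip, $\zeta_k$ and each of its derivatives w.r.t.\ $z$ are bounded by a power of $s$ times $\exp(-s)$, uniformly in $s_0$. The distance to the limit circle $\|z\|=r_0$ is of order $1/s$. Therefore, $\zeta_k$ is smooth also across this circle, and its $C^2$-norm tends to zero for $s_0\to\infty$.

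For large $\ell_0$, the sequence $\tilde Y_\ell=Y_{z(\ln(\ell+\ell_0))}$ is now an exact run. Its cluster points form the closed curve $\{Y_z:\|z\|=r_0\}$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:sharp} together settle the logit case. Fix $M$ and $t$ with $\rank M^t\ge3$, as well as $N,K\ge2$. Then the algorithm converges on all logit instances with index $\rho$ if and only if $\rho\le\rho_K$. We close by discussing the role of the model ingredients:
\begin{itemize}
\item[] {\bf Interaction network.} Neither the condition number nor the time horizon affects the thresholds or the guaranteed rate. The network enters our estimates only when starting distributions are recovered from states. For singular $M$ the organizations are indifferent between all starting distributions which produce the same state, so only the states can be expected to converge.
\item[] {\bf Agents.} The coupling index depends on the sum of the sensitivities $1/\beta_i$, and not on $N$ times the largest one. Binary logit agents satisfy \eqref{eq:beta}. Hence, Theorem \ref{thm:sharp}(b) shows that the constant $4$ in Theorem \ref{thm:main}(b) is optimal over all discrete choice models. We do not claim that $\theta_2=1$ is the threshold for each individual error distribution.
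\item[] {\bf Organizations.} A third organization lowers the logit threshold from $4$ to $3$, and further ones have no effect on it. For $\rho>2$ the limit may depend on the starting point, and we do not claim that it minimizes $\Phi$. Still, for $\rho<\rho_K$ the estimate \eqref{eq:variation} shows that an exact run makes at most $2CK/\varepsilon^2$ successive moves of size $\varepsilon$, however many iterations each of them takes. For $\rho>\rho_K$ no such uniform bound exists, not even for polynomial payoffs. Indeed, the payoffs in Theorem \ref{thm:sharp}(b) can be chosen with concavity parameters strictly above $a$ and then approximated in $C^2$ by polynomials. The responses depend continuously on the payoffs, so the run then follows the spiral for as many turns as we like.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. \textbf{16} (2005), 531--547.
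\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, \emph{Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L{}ojasiewicz inequality}, Math. Oper. Res. \textbf{35} (2010), 438--457.
\bibitem{bento} G. C. Bento, B. S. Mordukhovich, T. S. Mota, and A. Soubeyran, \emph{Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization}, arXiv:2601.22850 (2026).
\bibitem{bohning} D. B\"ohning, \emph{Multinomial logistic regression algorithm}, Ann. Inst. Statist. Math. \textbf{44} (1992), 197--200.
\bibitem{brun} P. Brunovsk\'y and P. Pol\'a\v{c}ik, \emph{On the local structure of $\omega$-limit sets of maps}, Z. Angew. Math. Phys. \textbf{48} (1997), 976--986.
\bibitem{gur} E. Gur, S. Sabach, and S. Shtern, \emph{Convergent nested alternating minimization algorithms for nonconvex optimization problems}, Math. Oper. Res. \textbf{48} (2023), 53--77.
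\bibitem{hale} J. K. Hale and G. Raugel, \emph{Convergence in gradient-like systems with applications to PDE}, Z. Angew. Math. Phys. \textbf{43} (1992), 63--124.
\bibitem{limul} M. Y. Li and J. S. Muldowney, \emph{On R. A. Smith's autonomous convergence theorem}, Rocky Mountain J. Math. \textbf{25} (1995), 365--379.
\bibitem{prox} D. M\"uller, Yu. Nesterov, and V. Shikhman, \emph{Discrete choice prox-functions on the simplex}, arXiv:1909.05591 (2019).
\bibitem{ms} D. M\"uller and V. Shikhman, \emph{Network manipulation algorithm based on inexact alternating minimization}, arXiv:2107.03754 (2021).
\bibitem{nesterov} Yu. Nesterov, \emph{Soft clustering by convex electoral model}, Soft Computing \textbf{24} (2020), 17609--17620.
\bibitem{smith} R. A. Smith, \emph{Some applications of Hausdorff dimension inequalities for ordinary differential equations}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{104} (1986), 235--259.
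\bibitem{wang} T. Wang, \emph{Sharp spectral thresholds for logit fixed points}, arXiv:2605.15651 (2026).
\bibitem{wenger} S. Wenger and R. Young, \emph{Lipschitz homotopy groups of the Heisenberg groups}, Geom. Funct. Anal. \textbf{24} (2014), 387--402.
\bibitem{xuyin} Y. Xu and W. Yin, \emph{A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion}, SIAM J. Imaging Sci. \textbf{6} (2013), 1758--1789.
\end{thebibliography}

\end{document}
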